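\documentclass[10pt,letterpaper,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Log-Concave Density Violating the Gaussian Completely Monotone Conjecture at Every Time and All but Finitely Many Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct one smooth, strongly log-concave density on the line whose $m$th
entropy derivative along the heat flow has the sign opposite to that predicted
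by the Gaussian completely monotone conjecture, for every $t\ge0$ and every
$m\ge C(1+t)$. The density can be taken arbitrarily close to a Gaussian, with
$C$ depending on the density. Linear growth of the threshold in $t$ is optimal
for strongly log-concave densities on the line. A second, fully explicit
strongly log-concave density violates the conjecture at order $17$ and, at
suitable times, at every higher order. Products give both examples in every
dimension. The main construction places shrinking copies of one bump in the
Gaussian tail, so that the Fisher information becomes the Laplace transform of
an eventually negative function.
\end{abstract}

\section{Introduction}

Write $g_v(x)=(2\pi v)^{-1/2}e^{-x^2/(2v)}$. A probability density $f$ on $\R$
evolves under the heat flow as $P_tf=g_t*f$, and its entropy profile is
\[
 \cH_f(t)=\int_\R P_tf\,\log P_tf\dd x .
\]
Cheng and Geng \cite{CG} conjectured that
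\begin{equation}
 (-1)^m\cH_f^{(m)}(t)\ge0,\qquad m\ge1,\quad t>0.
 \label{eq:gcmc}
\end{equation}
This Gaussian completely monotone conjecture (GCMC) is false, even for
log-concave $f$ \cite{GS,ZFGW}. We ask how large the set of failing pairs
$(m,t)$ can be for a single density. We call $f$ \emph{strongly log-concave}
if it is smooth and positive and $(\log f)''\le-\kappa$ for some $\kappa>0$.

The main example is assembled from one bump. Lemma~\ref{lem:bump} provides
numbers $\alpha\ge4$, $\theta>1$ and a real function $u\in C_c^\infty(\R)$
with $|u|\le1/4$. For large integers $j$, define $\omega_j$ and $x_j>0$ by
\begin{equation}
 \omega_j=\theta^{j/2},\qquad g_1(x_j)=\omega_j^{1-2\alpha},
 \label{eq:scales}
\end{equation}
and let $u_j(x)=u(\omega_j(x-x_j))$. Given a large integer $j_0$, put
\begin{equation}
 \begin{gathered}
 U=\sum_{j\ge j_0}u_j,\qquad F=\Xi^{-1}(1+U)g_1,\\
 f(x)=\sqrt2\,(P_1F)(\sqrt2\,x),
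 \end{gathered}
 \label{eq:candidate}
\end{equation}
where $\Xi$ gives $F$ total mass one.

\begin{theorem}
\label{thm:main}
Let $0<\varepsilon<1$. If $j_0$ is large enough, the density $f$
in~\eqref{eq:candidate} is smooth and satisfies
\begin{equation}
 |f/g_1-1|\le\varepsilon,\qquad |(\log f)''+1|\le\varepsilon
 \label{eq:close}
\end{equation}
on $\R$. There are constants $c,C>0$, depending on $f$, such that
\begin{equation}
 (-1)^m\cH_f^{(m)}(t)\le-c\,\frac{\Gamma(m-\alpha)}{(t+1/2)^{m-\alpha}}<0
 \label{eq:main}
\end{equation}
for every $t\ge0$ and every integer $m\ge C(1+t)$.
\end{theorem}

Thus, at each time, only finitely many of the inequalities~\eqref{eq:gcmc}
hold for $f$. The next statement shows that the threshold cannot grow more
slowly than linearly in $t$.

\begin{proposition}
\label{prop:sharp}
There is an absolute constant $c>0$ with the following property. If $f$ is a
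smooth positive density on $\R$ with $(\log f)''\le-\kappa<0$, then
$(-1)^m\cH_f^{(m)}(t)>0$ whenever $1\le m\le c\kappa t$.
\end{proposition}

We do not compute the constants in Theorem~\ref{thm:main}. A different density
gives a numerical order of failure.

\begin{theorem}
\label{thm:17}
Let $a=3/125$ and let $Z$ normalize
\begin{equation}
 f_*(x)=Z^{-1}e^{-x^2/80}\Bigl(1+a\cos x+\frac{a^3}{8}\cos2x\Bigr).
 \label{eq:fstar}
\end{equation}
Then $f_*$ is strongly log-concave and $\cH_{f_*}^{(17)}(0)>0.009$. For every
$m\ge17$, one has $(-1)^m\cH_{f_*}^{(m)}<0$ on some open interval of positive
times.
\end{theorem}

Corollary~\ref{cor:dim} carries both theorems to $\R^d$.

Sign questions of this kind go back to McKean \cite{McKean}. The first two
orders of~\eqref{eq:gcmc} follow from de Bruijn's identity and Costa's
inequality \cite{Costa}, and orders three and four hold on the line
\cite{CG}. Under log-concavity, the first five orders hold on the line
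\cite{ZAG} and in all dimensions \cite{Wang}. Without that assumption, even
log-convexity of the Fisher information fails in dimensions two and higher
\cite{Hex}.

Gu and Sellke \cite{GS} disproved~\eqref{eq:gcmc} at order five with a
finitely supported measure. By running the heat flow until it becomes
log-concave, they obtained a log-concave counterexample at an order which, as
they point out, their argument does not identify. The closest work is that of
Zou, Fan, Gao, and Wang \cite{ZFGW}. For each sufficiently large $m$, they
give a strictly log-concave density $f_m$, a Gaussian times a two-frequency
trigonometric polynomial, that violates the $m$th inequality on some interval
$[0,\varepsilon_m)$. The density and the interval both depend on $m$, and no
threshold for $m$ is stated.

Theorem~\ref{thm:main} removes both dependences: one density violates all
large orders simultaneously on any given bounded time interval.
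Theorem~\ref{thm:17} uses the ansatz of \cite{ZFGW} with different parameters,
and appears to give the first explicit order in the log-concave class. The
least order of failure in that class is therefore at most $17$. We do not
determine it.

\noindent\textbf{\textit{Proof strategy.}}\
From \cite{ZFGW} we take the exact treatment of a Gaussian window and the
source of the negative sign, which is the cubic resonance between a frequency
and its double. Obtaining log-concavity by heat smoothing, as
in~\eqref{eq:candidate}, follows \cite{GS}.

To prove Theorem~\ref{thm:main}, we write $-\cH_F'$, which is half the Fisher
information, as the Laplace transform of a function $\nu$. We show that
$\nu(\lambda)\le-c\lambda^{-\alpha}$ for all large $\lambda$. The bump $u_j$
contributes to $\nu$ at $\lambda\asymp\omega_j^2$, with both signs. The
positions~\eqref{eq:scales} weight these contributions so that the negative
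parts outweigh the positive parts at every large $\lambda$.

Dilated copies of a configuration were also superposed by Lara Benitez
\cite{LB}, in work on the MMSE conjecture, where they are placed far apart.
Here the gaps $x_{j+1}-x_j$ tend to zero, and the main task is to control the
interaction of the bumps at imaginary times. We use positivity for the
quadratic interaction and oscillatory integral estimates for the higher ones.

\section{The Periodic Calculation at Order Seventeen}
\label{sec:17}

For $|z|<1$, let
\[
 \Phi(z)=(1+z)\log(1+z)-z=\sum_{n\ge2}\gamma_nz^n,
\]
so that $\gamma_n=(-1)^n/(n(n-1))$. The following identity extends the window
formula of \cite{ZFGW} to bounded perturbations.

\begin{lemma}[Gaussian window]
\label{lem:window}
Let $\kappa>0$, let $Y$ be real and measurable with $\|Y\|_\infty<1$, and let
$f=\Xi^{-1}(1+Y)g_{1/\kappa}$ be a probability density. For $t\ge0$ and
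$\tau=t/(1+\kappa t)$,
\begin{equation}
 P_tf(x)=\Xi^{-1}g_{t+1/\kappa}(x)
 \Bigl[1+P_\tau Y\Bigl(\frac{x}{1+\kappa t}\Bigr)\Bigr]
 \label{eq:window}
\end{equation}
and
\begin{equation}
 \begin{aligned}
 \cH_f(t)&=A-\frac12\log(1+\kappa t)+\frac{B}{1+\kappa t}\\
 &\quad+\Xi^{-1}\int_\R\Phi(P_\tau Y)\,g_{1/\kappa-\tau}\dd x ,
 \end{aligned}
 \label{eq:entropy}
\end{equation}
where $A$ is a constant and $B=\frac12(1-\kappa\int x^2f)$.
\end{lemma}

\begin{proof}
The identity
\[
 g_{1/\kappa}(y)g_t(x-y)
 =g_{t+1/\kappa}(x)\,g_\tau\Bigl(y-\frac{x}{1+\kappa t}\Bigr)
\]
gives~\eqref{eq:window}. Since $P_tf$ has second moment $t+\int x^2f$,
integrating $\log(\Xi^{-1}g_{t+1/\kappa})$ against it gives the first line
of~\eqref{eq:entropy}, up to a constant. For the logarithm of the bracket,
substitute $x=(1+\kappa t)y$, which turns the Gaussian weight into
$g_{1/\kappa-\tau}$. The linear term removed in the definition of $\Phi$ has
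integral $\int(P_\tau Y)g_{1/\kappa-\tau}=\Xi-1$, which is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:17}]
Take $\kappa=1/40$ and $Y=a\cos x+b\cos2x$, where $a=0.024$, $b=\eta a^2$, and
$\eta=0.003$. Then
\[
 (\log f_*)''\le-\frac1{40}+\frac{a+4b}{1-a-b}<-0.0004 .
\]

Let $\pi_{p,q}(K)$, $K\in\Z$, be the Fourier coefficients of
$\cos^px\cos^q2x$. They are nonnegative and sum to one. With $L=(p+4q)/2$, the
integral in~\eqref{eq:entropy} equals
\begin{equation}
 \begin{aligned}
 &\sum_{p+q\ge2}\gamma_{p+q}\binom{p+q}{q}a^pb^q\\
 &\qquad\times\sum_K\pi_{p,q}(K)e^{-20K^2}e^{-(L-K^2/2)\tau}.
 \end{aligned}
 \label{eq:series}
\end{equation}
The series converges normally for complex $\tau$ near any point of $[0,40)$,
so it may be differentiated termwise. As in \cite{ZFGW}, expanding
$e^{-L\tau}$ in powers of $t$ gives, for all real $L$,
\[
 T(L):=-\partial_t^{17}e^{-L\tau}\big|_{t=0}
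 =\sum_{r=0}^{16}\frac{17!}{(17-r)!}\binom{16}{r}\frac{L^{17-r}}{40^r}.
\]
Consecutive terms have ratio $(17-r)(16-r)/(40L(r+1))$. For $L=1,2,3,4$, the
values of $L^{-17}T(L)$ are $162.81\ldots$, $17.824\ldots$, $7.5145\ldots$, and
$4.7270\ldots$. Hence
\begin{equation}
 \begin{gathered}
 T(1)<163,\qquad T(2)<2.34\cdot10^6,\\
 9.70\cdot10^8<T(3)<9.71\cdot10^8,\\
 8.12\cdot10^{10}<T(4)<8.13\cdot10^{10}.
 \end{gathered}
 \label{eq:table}
\end{equation}
Since $T$ has nonnegative coefficients, $|T(L')|\le v^{17}T(L)$ whenever
$v\ge1$, $L>0$, and $|L'|\le vL$. In particular, $T(L+1)\le45T(L)$ and
$T(L+\frac12)\le8T(L)$ for $L\ge4$.

Group the terms by $w=p+2q$, so that $a^pb^q=a^w\eta^q$ and $L=w/2+q$. Set
\[
 W_w=\sum_{\substack{p+2q=w\\p+q\ge2}}|\gamma_{p+q}|\binom{p+q}{q}a^pb^qT(L).
\]
From $\binom{p+q}{q}\le\binom wq$ and $(1+45\eta)a=0.02724$ we obtain
\begin{equation}
 W_w\le\begin{cases}
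 \frac12(0.02724)^wT(4),&w\le7,\\[2pt]
 \frac1{12}(0.02724)^wT(w/2),&w\ge8.
 \end{cases}
 \label{eq:Ww}
\end{equation}
We now apply $-\partial_t^{17}$ to~\eqref{eq:series} at $t=0$.

\textbf{\textit{Nonzero modes.}}
We have $W_2<1$ and $W_3\le a^3T(3)<1.35\cdot10^4$. By~\eqref{eq:Ww},
\[
 \sum_{w\ge4}W_w\le\frac{(0.02724)^4\,T(4)}{2(1-8\cdot0.02724)}<2.9\cdot10^4 .
\]
For $K\ne0$ and $L\ge1$,
\[
 e^{-20K^2}\frac{|T(L-K^2/2)|}{T(L)}
 \le e^{-20K^2}\max\Bigl(1,\frac{K^2}2\Bigr)^{17}\le e^{-20}.
\]
These modes therefore contribute at most $4.3\cdot10^4e^{-20}<10^{-4}$.

\textbf{\textit{The zero mode.}}
Here $p$, and hence $w$, is even. By~\eqref{eq:table}, the terms with $w=2,4$
contribute
\begin{align*}
 &\frac{a^2T(1)}4+a^4\Bigl[\frac{T(2)}{32}-\frac{\eta T(3)}8
 +\frac{\eta^2T(4)}4\Bigr]\\
 &\qquad<40.75\,a^2-107700\,a^4<-0.0122 .
\end{align*}
The terms with $w=6$ contribute
\[
 a^6\Bigl[\frac{T(3)}{96}-\frac{\eta T(4)}{16}+\frac{\eta^2T(5)}8\Bigr].
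\]
As $T(5)\le45T(4)$, the bracket is less than $1.02\cdot10^7-1.11\cdot10^7<0$.
By~\eqref{eq:Ww}, the even $w\ge8$ contribute at most
\[
 \frac{(0.02724)^8\,T(4)}{12\,(1-45\cdot0.02724^2)}<0.0022 .
\]

Altogether, the signed derivative of~\eqref{eq:series} is less than $-0.0099$.
Also $1<\Xi<1.01$ and $|B|\le1$, so the first line of~\eqref{eq:entropy}
contributes at most $(16!/2+17!)\,40^{-17}<10^{-12}$. This proves
$-\cH_{f_*}^{(17)}(0)<-0.009$.

\textbf{\textit{Higher orders.}}
Put $D_m=(-1)^m\cH_{f_*}^{(m)}$ and suppose that $D_m(t_0)<0$. If
$D_{m+1}=-D_m'$ were nonnegative on $(t_0,\infty)$, then $D_m\le D_m(t_0)$
there, and $|\cH_{f_*}(t)|$ would grow at least like $t^m$.
But~\eqref{eq:entropy} gives $\cH_{f_*}(t)=O(\log t)$ as $t\to\infty$. So
$D_{m+1}$ is negative at some later time. Induction and continuity complete
the proof.
\end{proof}

\section{Construction of the Bump}
\label{sec:bump}

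Split $\Phi=\Phi_2+\Phi_3$, where $\Phi_2(z)=z^2/2$ and $\Phi_3$ contains all
terms of degree at least three. We normalize Fourier transforms by
$Y(x)=\int\widehat Y(k)e^{\ii kx}\dd k$. For $\re\tau\ge0$, $\tau\ne0$, define
$g_\tau$ with the principal square root and put $P_\tau Y=g_\tau*Y$. Then
\begin{equation}
 \|P_\tau Y\|_\infty\le|\tau|^{-1/2}\|Y\|_1,\qquad
 \|P_\tau Y\|_\infty\le\|\widehat Y\|_1,
 \label{eq:basic}
\end{equation}
for integrable and for Schwartz functions $Y$, respectively.

Let $v_1,\dots,v_n$ be Schwartz functions, $n\ge2$. For $\re\tau\ge0$,
\begin{align*}
 \int_\R\prod_iP_\tau v_i\dd x
 &=2\pi\!\int_{\sum k_i=0}\!\!e^{-\tau|k|^2/2}\prod_i\widehat v_i(k_i)
 \dd k_2\cdots\mathrm dk_n\\
 &=\int_0^\infty e^{-\tau\mu}\,r[v_1,\dots,v_n](\mu)\dd\mu,
\end{align*}
where $r$ is the density obtained by pushing forward under $\mu=|k|^2/2$. For
$n\ge3$, fix $k_4,\dots,k_n$. Then $(k_1,k_2,k_3)$ ranges over a plane, on
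which $\mu$ is a constant plus half the squared distance from a point. Polar
coordinates in this plane show that $r$ is continuous on $(0,\infty)$ and that
\begin{equation}
 |r[v_1,\dots,v_n]|\le C\prod_{i\le3}\|\widehat v_i\|_\infty
 \prod_{i>3}\|\widehat v_i\|_1 ,
 \label{eq:multilinear}
\end{equation}
with an absolute constant $C$.

Consequently, a real Schwartz function $u$ with $\|\widehat u\|_1\le1/4$
satisfies
\begin{equation}
 \int_\R\Phi_\ell(P_\tau u)\dd x=\int_0^\infty e^{-\tau\mu}\rho_\ell(\mu)\dd\mu,
 \qquad\ell=2,3,
 \label{eq:rho}
\end{equation}
where
\[
 \rho_2(\mu)=\frac{2\pi|\widehat u(\sqrt{2\mu})|^2}{\sqrt{2\mu}},\qquad
 \rho_3=\sum_{n\ge3}\gamma_n\,r[\underbrace{u,\dots,u}_{n}] .
\]
Insert $(1+\mu)^M\le n^M\sum_i(1+k_i^2)^M$ in the proof
of~\eqref{eq:multilinear}. This shows that $(1+\mu)^M\rho_3$ is bounded for
every $M$. By multilinearity, it depends continuously, in the supremum norm,
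on $u$ in the Schwartz topology. The same holds for
$\sqrt\mu\,(1+\mu)^M\rho_2$.

\begin{lemma}[Negative sum over scales]
\label{lem:bump}
There are $\alpha\ge4$, $\theta>1$, and a real $u\in C_c^\infty(\R)$ with
$\|\widehat u\|_1\le1/4$ such that, writing $\mu_j=\theta^{-j}\lambda$, the
function
\[
 \Lambda(\lambda)=\Bigl(\sum_{j\in\Z}\sqrt{\mu_j^{\alpha+1}\rho_2(\mu_j)}\Bigr)^2
 +\sum_{j\in\Z}\mu_j^{\alpha+1}\rho_3(\mu_j)
\]
satisfies $\sup_{\lambda>0}\Lambda(\lambda)<0$.
\end{lemma}

\begin{proof}
It suffices to find a Schwartz function with this property and with
$\|\widehat u\|_1<1/4$. Indeed, by the continuity just noted, a smooth cutoff
at a large radius changes $\Lambda$ by a uniformly small amount.

Choose $\phi$ such that $\widehat\phi$ is smooth, even, nonnegative, of
integral one, and positive exactly where $0.99<|k|<1.01$. Set
\[
 u(x)=2^{-\alpha/2}\phi(x)+2^{-3\alpha/2}\phi(2x).
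\]
Let $r_{p,q}$ be the density $r$ for $p$ copies of $\phi$ and $q$ copies of
$\phi(2\,\cdot)$. In this proof, put $w=p+3q$ and $L=(p+4q)/2$. Then $r_{p,q}$
enters $\rho_2$ (if $p+q=2$) or $\rho_3$ (if $p+q\ge3$) with coefficient
\[
 \gamma_{p+q}\binom{p+q}{q}2^{-\alpha w/2}.
\]
The functions $r_{p,q}$ are nonnegative, uniformly bounded, and supported in
$[0.99^2L,1.01^2L]$. Moreover $r_{1,1}=r_{3,0}=0$, because in these two cases
the frequencies cannot sum to zero.

The frequencies $(1,1,-2)$ show that $r_{2,1}(3)>0$. Fix $\theta>1$ and
$c_0>0$, independently of $\alpha$, with $r_{2,1}\ge c_0$ on $[3,3\theta]$.
Every progression $(\mu_j)$ meets this interval. Hence the pair $(2,1)$
contributes to $\Lambda$ at most
\begin{equation}
 -\tfrac32c_0\,(3\cdot2^{-5/2})^\alpha\le-c_0(0.53)^\alpha .
 \label{eq:dominant}
\end{equation}

Every other pair with $r_{p,q}\ne0$ satisfies $L2^{-w/2}\le1/2$. For $w\le5$
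the pairs are $(2,0)$, $(4,0)$, $(5,0)$, and this is checked directly. For
$w\ge6$ it follows from $L\le2w/3$. On the support of $r_{p,q}$ we thus have,
for $\alpha\ge4$,
\[
 \mu^{\alpha+1}2^{-\alpha w/2}\le Cw^54^{-w}(0.511)^\alpha .
\]
Each support contains a bounded number of the $\mu_j$. There are at most $w$
pairs for each $w$, and $\binom{p+q}{q}\le2^w$. So these pairs contribute
$O(0.511^\alpha)$ to the second sum in $\Lambda$. The first sum has a bounded
number of nonzero terms, and its square is also $O(0.511^\alpha)$. The
implied constants do not depend on $\alpha$ or $\lambda$. For large $\alpha$,
the term~\eqref{eq:dominant} dominates and $\|\widehat u\|_1<1/4$.
\end{proof}

\section{Superposition in the Gaussian Tail}
\label{sec:tail}

Fix $\alpha,\theta,u$ from Lemma~\ref{lem:bump}. Constants may depend on them
and may change between occurrences. The symbol $O(s^\infty)$ means $O(s^M)$
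for every $M$, as $s\downarrow0$. Put
\[
 \delta=\frac1{24\alpha},\qquad s_0=\frac1{8\alpha},\qquad
 d_j=\frac{x_{j+1}-x_j}6 .
\]
By~\eqref{eq:scales}, $x_j^2=(4\alpha-2)\log\omega_j-\log2\pi$ is an affine
function of $j$. Thus $d_j$ is decreasing, $d_j\asymp j^{-1/2}$, and
$x_jd_j=O(1)$. We take $j_0$ so large that, for $j\ge j_0$, one has
$x_j\ge1\ge d_j\ge1/\omega_j$ and $u_j$ is supported in $[x_j-d_j,x_j+d_j]$.
These intervals are disjoint, so $|U|\le1/4$. Also $\|U\|_1\to0$ as
$j_0\to\infty$.

We shall use one elementary estimate twice. Let $\psi$ be smooth and supported
in an interval of length $6$, with $|\psi^{(k)}|\le N\omega^k$ for
$0\le k\le M$. Let $y$ have distance at least $d\ge1/\omega$ from its support.
For $\re\tau\ge0$, $\tau\ne0$,
\begin{equation}
 \Bigl|\int\psi(x)e^{-(x-y)^2/(2\tau)}\dd x\Bigr|
 \le C_MN\Bigl(\frac{|\tau|\omega}{d}\Bigr)^M .
 \label{eq:off}
\end{equation}
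Indeed, the exponential has modulus at most one and is fixed by the operator
$-\tau(x-y)^{-1}\partial_x$, so one may integrate by parts $M$ times.

Given a small $s>0$, call $j\ge j_0$ \emph{slow} if $\omega_j\le s^{\delta-1}$
and \emph{fast} otherwise. Let $U_s$ be the sum of the fast $u_j$. Fix a smooth
$0\le\chi\le1$ that equals one on $[-2,2]$ and is supported in $(-3,3)$. The
functions $\chi_j(x)=\chi((x-x_j)/d_j)$ have disjoint supports.

\begin{lemma}[Slow and fast bumps]
\label{lem:split}
For $\re\tau\ge0$ and $s\le|\tau|\le2s$, put $\psi_j=\chi_jP_\tau u_j$ and
$V=P_\tau U_s$. Then, uniformly on $\R$,
\begin{equation}
 \begin{gathered}
 \sum_{j\ \mathrm{slow}}|P_\tau u_j-\psi_j|=O(s^\infty),\\
 |\psi_j|\le\tfrac14,\qquad|\psi_j^{(k)}|\le C_k\omega_j^k,\\
 \|U_s\|_1\le Cs^{1-\delta},\qquad|V|\le Cs^{1/2-\delta},
 \end{gathered}
 \label{eq:split}
\end{equation}
with constants independent of $j_0$. If $j_0$ is large, then
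$\|P_\tau U\|_\infty\le1/2$ for all $\re\tau\ge0$.
\end{lemma}

\begin{proof}
A slow index satisfies $j=O(\log(1/s))$, and hence
\begin{equation}
 s\omega_j/d_j\le Cs^{\delta/2}.
 \label{eq:slow}
\end{equation}
The first line of~\eqref{eq:split} follows from~\eqref{eq:off} with
$\psi=u_j$. The other bounds follow from~\eqref{eq:basic} and
$\|u_j\|_1=\|u\|_1/\omega_j$. Since the $\psi_j$ have disjoint supports, there
is $s_1>0$, independent of $j_0$, such that $|P_\tau U|\le1/2$ for
$|\tau|\le s_1$. For $|\tau|\ge s_1$, use $|P_\tau U|\le s_1^{-1/2}\|U\|_1$ and
take $j_0$ large.
\end{proof}

Fix such a $j_0$. For $Y\in L^1$ with $|P_\tau Y|\le1/2$, define
\[
 \cE_\ell[Y](\tau)=\int_\R\Phi_\ell(P_\tau Y)\,g_{1-\tau}\dd x,
 \qquad\ell=2,3 .
\]
For $Y=U$ or $Y=u_j$, this function is holomorphic in $0<\re\tau<1$,
continuous up to the imaginary axis away from zero, and bounded near zero.

Under the map $t=\tau/(1-\tau)$, the point $\tau=\ii\xi$ goes to
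\[
 z(\xi)=\frac{\ii\xi}{1-\ii\xi}=\ii\xi-\frac{\xi^2}{1-\ii\xi},
 \qquad\re z(\xi)=-\frac{\xi^2}{1+\xi^2}.
\]
Fix a smooth function $\zeta$ that equals one on $[-s_0/2,s_0/2]$ and is
supported in $(-s_0,s_0)$. Define a localized inverse Laplace transform by
\[
 (\cB\cE)(\lambda)=\frac1{2\pi}\int_\R\cE(\ii\xi)\,e^{\lambda z(\xi)}
 \frac{\zeta(\xi)\dd\xi}{(1-\ii\xi)^2}.
\]

\begin{lemma}[Laplace inversion]
\label{lem:inversion}
Let $Y=U$ or $Y=u_j$, and let $\ell\in\{2,3\}$. There are a constant $b_0$ and
a bounded continuous real function $h_\ell[Y]$ on $[0,\infty)$ such that
\[
 \cE_\ell[Y]\Bigl(\frac t{1+t}\Bigr)
 =b_0+\int_0^\infty e^{-\lambda t}h_\ell[Y](\lambda)\dd\lambda,\qquad t>0 .
\]
Uniformly in $Y$,
\begin{equation}
 h_\ell[Y](\lambda)=(\cB\cE_\ell[Y])(\lambda)+O(\|Y\|_1e^{-c\lambda}).
 \label{eq:inversion}
\end{equation}
\end{lemma}

\begin{proof}
For $|\tau-1|<1/2$, the function $Q_\tau=\Phi_\ell(P_\tau Y)$ and each of its
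spatial derivatives depend holomorphically on $\tau$ in $L^1$, with norm
$O(\|Y\|_1)$. When also $\re\tau<1$,
\[
 \cE_\ell[Y](\tau)=\int\widehat Q_\tau(k)e^{-(1-\tau)k^2/2}\dd k .
\]
Expand both factors to first order in $1-\tau=(1+t)^{-1}$. This gives
$b_0,b_1=O(\|Y\|_1)$ such that
\[
 G(t):=\cE_\ell[Y]\Bigl(\frac t{1+t}\Bigr)-b_0-\frac{b_1}{1+t}
 =O\Bigl(\frac{\|Y\|_1}{|t|^2}\Bigr)
\]
for large $|t|$ with $\re t>-1$.

The strip $0<\re\tau<1$ corresponds to $\re t>-1$, $|t+\frac12|>\frac12$. Let
$\cC$ be the upward contour formed by the arc $z(\xi)$, $|\xi|\le s_0$, and the
two vertical rays that leave its endpoints away from the real axis. To the
right of $\cC$, the function $G$ is bounded and holomorphic, and it is
continuous up to $\cC\setminus\{0\}$. For $t>0$, Cauchy's formula gives
\[
 G(t)=\frac1{2\pi\ii}\int_\cC\frac{G(z)}{t-z}\dd z .
\]
Since $(t-z)^{-1}=\int_0^\infty e^{-\lambda(t-z)}\dd\lambda$, the
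representation holds with
\[
 h_\ell[Y](\lambda)=b_1e^{-\lambda}+\frac1{2\pi\ii}\int_\cC G(z)e^{\lambda z}\dd z .
\]
This function is bounded and continuous, and it is real by conjugation
symmetry.

On $\cC$ outside the inner arc $|\xi|\le s_0/2$, we have $\re z\le-c$ and
$|\tau|\ge c$. There $|G(z)|\le C\|Y\|_1(1+|z|)^{-2}$, by~\eqref{eq:basic} and
the expansion at infinity. On the inner arc, the integral of
$(b_0+b_1/(1+z))e^{\lambda z}$ can be moved to the vertical chord, where again
$\re z\le-c$. Finally, the part of $\cB\cE_\ell[Y]$ with $|\xi|\ge s_0/2$ is
$O(\|Y\|_1e^{-c\lambda})$. This proves~\eqref{eq:inversion}.
\end{proof}

For $y\in\R^n$, put $\bar y=n^{-1}\sum_iy_i$ and $S(y)=\sum_i(y_i-\bar y)^2$,
so that
\begin{equation}
 \textstyle\sum_i(x-y_i)^2=S(y)+n(x-\bar y)^2 .
 \label{eq:square}
\end{equation}
For $Y\in L^1$ and real $\xi\ne0$, Gaussian integration in $x$ gives
\begin{equation}
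 \begin{aligned}
 \int(P_{\ii\xi}Y)^n&g_{1-\ii\xi}\dd x
 =n^{-1/2}(2\pi\ii\xi)^{-(n-1)/2}\\
 &\times\int_{\R^n}e^{\ii S(y)/(2\xi)}G_n(\xi,\bar y)\prod_iY(y_i)\dd y,
 \end{aligned}
 \label{eq:kernel}
\end{equation}
where $G_n(\xi,x)=g_{1-\ii\xi+\ii\xi/n}(x)$. For $|\xi|\le1$, uniformly in $n$,
\begin{equation}
 |\partial_\xi^kG_n(\xi,x)|\le C_k(1+x^2)^ke^{-(1-\xi^2)x^2/2}.
 \label{eq:Gn}
\end{equation}

\begin{lemma}[A single bump]
\label{lem:single}
For $\ell=2,3$ and $\mu>0$, set
\[
 \rho_{\ell,j}(\mu)=\omega_j^{2\alpha+2}\,(\cB\cE_\ell[u_j])(\omega_j^2\mu).
\]
Then $|\rho_{\ell,j}(\mu)|\le C_M\mu^{-M}$ for every integer $M\ge2$, uniformly
in $j$, and $\rho_{\ell,j}\to\rho_\ell$ locally uniformly on $(0,\infty)$.
Moreover, $|\cE_\ell[u_j](\ii\xi)|\le C\omega_j^{-2\alpha}$ for $|\xi|\le s_0$.
\end{lemma}

\begin{proof}
Write $\omega=\omega_j$ and $\xi=\sigma/\omega^2$, with $|\xi|\le s_0$.
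By~\eqref{eq:scales} and a change of variables,
\begin{align*}
 e_j(\sigma)&:=\omega^{2\alpha}\cE_\ell[u_j](\ii\xi)\\
 &=\int\Phi_\ell(P_{\ii\sigma}u(x))\,
 \frac{g_{1-\ii\xi}(x_j+x/\omega)}{g_1(x_j)}\dd x .
\end{align*}
Let $e_\infty(\sigma)=\int\Phi_\ell(P_{\ii\sigma}u)\dd x$. We claim that, for
every $k\ge0$,
\begin{equation}
 |e_j^{(k)}(\sigma)|\le C_k(1+|\sigma|)^{-k},\qquad
 e_j^{(k)}(\sigma)\to e_\infty^{(k)}(\sigma).
 \label{eq:symbol}
\end{equation}
The case $k=0$ contains the last assertion of the lemma.

First let $\sigma$ range over a bounded set. Then $\Phi_\ell(P_{\ii\sigma}u)$
and its $\sigma$-derivatives are bounded in the Schwartz class. For
$|x|\le\sqrt\omega$, the Gaussian ratio tends uniformly to one and its
$\sigma$-derivatives tend to zero, because $x_j^2=O(\log\omega)$. For
$|x|>\sqrt\omega$, the ratio and its $\sigma$-derivatives are
$O(\omega^{2\alpha})=O(|x|^{4\alpha})$. Dominated convergence
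gives~\eqref{eq:symbol} on bounded sets.

Next let $|\sigma|\ge1+4\|u\|_1^2$. For $x=x_j+O(1/\omega)$, the
bound~\eqref{eq:Gn} gives
\[
 \frac{|\xi^k\partial_\xi^kG_n(\xi,x)|}{g_1(x_j)}
 \le C_ke^{|\xi|x_j^2}\le C_k\omega^{4\alpha|\xi|}\le C_k|\sigma|^{1/2}.
\]
In the last step, either $|\sigma|\le\omega$ and so $|\xi|\le1/\omega$, or
$|\sigma|>\omega$ and we use $4\alpha s_0=1/2$. By~\eqref{eq:kernel}, the term
of degree $n$ in $e_j$ is
\[
 \frac{\gamma_nn^{-1/2}}{(2\pi\ii\sigma)^{(n-1)/2}}
 \int e^{\ii S(y)/(2\sigma)}\frac{G_n(\xi,x_j+\bar y/\omega)}{g_1(x_j)}
 \prod_iu(y_i)\dd y .
\]
On the support of the integrand, $\bar y=O(1)$ and $S(y)=O(n)$. Applying
$\sigma^k\partial_\sigma^k$ to this term therefore gives at most
$C_kn^k\|u\|_1^n|\sigma|^{1-n/2}$ in modulus. The sum over $n\ge2$ is bounded,
which proves~\eqref{eq:symbol}.

Put $v=1-\ii\sigma/\omega^2$. Then $|e^{\ii\mu\sigma/v}|\le1$ and
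$\partial_\sigma e^{\ii\mu\sigma/v}=\ii\mu v^{-2}e^{\ii\mu\sigma/v}$.
Integrating by parts $M$ times in the definition of $\cB$ gives
\[
 \rho_{\ell,j}(\mu)=\frac{(\ii/\mu)^M}{2\pi}\int
 (v^2\partial_\sigma)^M\bigl[e_j(\sigma)\zeta(\sigma/\omega^2)\bigr]
 \frac{e^{\ii\mu\sigma/v}}{v^2}\dd\sigma .
\]
On the support, $\omega^{-2}\le C(1+|\sigma|)^{-1}$. By~\eqref{eq:symbol}, the
integrand is $O((1+|\sigma|)^{-M})$, and the stated bound follows. For $M=2$,
dominated convergence gives the locally uniform limit
\[
 -\frac1{2\pi\mu^2}\int e_\infty''(\sigma)e^{\ii\mu\sigma}\dd\sigma .
\]
By~\eqref{eq:rho} and Fourier inversion, this is $\rho_\ell(\mu)$.
\end{proof}

\begin{lemma}[Interaction of bumps]
\label{lem:interaction}
Let $\Delta=\cE_3[U]-\sum_{j\ge j_0}\cE_3[u_j]$. As $\lambda\to\infty$,
\[
 (\cB\Delta)(\lambda)=O(\lambda^{-\alpha-9/8}).
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:split} and~\ref{lem:single}, $\Delta(\ii\xi)$ is bounded for
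$|\xi|\le s_0$. Values of $\xi$ outside a fixed neighborhood of zero thus
contribute $O(e^{-c\lambda})$. We show that, for small $s$, the range
$s\le|\xi|\le2s$ contributes
\begin{equation}
 O\bigl(s^{2\alpha+9/4}e^{-\lambda s^2/4}\bigr).
 \label{eq:dyadic}
\end{equation}
Summing over dyadic $s$ then proves the lemma. In this range
$|e^{\lambda z(\xi)}|\le e^{-\lambda s^2/2}$, so errors $O(s^\infty)$ in
$\Delta$ may be discarded. We use Lemma~\ref{lem:split} with $\tau=\ii\xi$.

\textbf{\textit{Removing the slow bumps.}}
Since the $\psi_j$ have disjoint supports, Taylor expansion in $V$ gives
\begin{align*}
 \Phi_3(P_\tau U)&=\Phi_3(V)+\sum_{j\ \mathrm{slow}}\Phi_3(P_\tau u_j)\\
 &\quad+\sum_{j\ \mathrm{slow}}\sum_{n\ge1}\Psi_n(\psi_j)V^n+O(s^\infty),
\end{align*}
where $\Psi_n(z)=(\Phi_3^{(n)}(z)-\Phi_3^{(n)}(0))/n!$. Cauchy's estimate gives
$|\Psi_n|\le C4^n$ on $|z|\le1/2$. Hence $\Psi_n(\psi_j)g_{1-\tau}$ has $k$th
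derivative at most $C_k4^n\omega_j^k$, and it is supported in
$[x_j-3d_j,x_j+3d_j]$.

Write $V(x)^n=\int\prod_ig_\tau(x-y_i)U_s(y_i)\dd y$ and
use~\eqref{eq:square}. Every fast index exceeds $j$, so $\bar y\ge x_j+5d_j$.
Apply~\eqref{eq:off} to the $x$-integral, with $\tau/n$ in place of $\tau$.
Together with~\eqref{eq:slow}, this gives
\[
 \Bigl|\int\Psi_n(\psi_j)V^ng_{1-\tau}\dd x\Bigr|
 \le C_Ms^{M\delta/2}(Cs^{1/2-\delta})^n .
\]
The sum over $n$ and over the $O(\log(1/s))$ slow indices is $O(s^\infty)$.
Therefore, on this range of $\xi$,
\begin{equation}
 \Delta=\cE_3[U_s]-\sum_{j\ \mathrm{fast}}\cE_3[u_j]+O(s^\infty).
 \label{eq:fast}
\end{equation}

\textbf{\textit{Oscillation between fast bumps.}}
Expand the right side of~\eqref{eq:fast} by~\eqref{eq:kernel}. For each
$n\ge3$, what remains is the integral with $Y=U_s$ over those $y$ whose
coordinates do not all lie in the same bump. Fix such a $y$, and let $j$ be the
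least index that occurs. Then
\[
 S(y)\ge8d_j^2,\qquad\bar y\ge x_j-d_j,\qquad\omega_j>s^{\delta-1}.
\]
For small $s$ and $k=0,1$, it follows from~\eqref{eq:Gn} and~\eqref{eq:scales}
that
\begin{equation}
 \begin{aligned}
 S(y)^{-1/2}|\partial_\xi^kG_n(\xi,\bar y)|
 &\le C\sqrt j\,\omega_j^{-(2\alpha-1)(1-\delta)}\\
 &\le Cs^{(2\alpha-1)(1-3\delta)} .
 \end{aligned}
 \label{eq:weight}
\end{equation}

We integrate in $\xi$ first, on each of the two intervals $s\le\pm\xi\le2s$,
where $\zeta=1$. Van der Corput's lemma \cite[Ch.~VIII, \S1.2]{Stein} states
that a smooth real phase with $|\varphi''|\ge\beta>0$ on an interval satisfies
\[
 \Bigl|\int e^{\ii\varphi}\psi\Bigr|
 \le C\beta^{-1/2}\bigl(\|\psi\|_\infty+\|\psi'\|_1\bigr)
\]
for smooth $\psi$, with an absolute constant. Here
\begin{align*}
 \varphi(\xi)&=\lambda\xi+\frac{S(y)}{2\xi},\qquad
 |\varphi''|\ge\frac{S(y)}{8s^3},\\
 \psi(\xi)&=\frac{G_n(\xi,\bar y)\,e^{-\lambda\xi^2/(1-\ii\xi)}}
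 {(2\pi\ii\xi)^{(n-1)/2}(1-\ii\xi)^2}.
\end{align*}
The supremum and the variation of $e^{-\lambda\xi^2/(1-\ii\xi)}$ are both
$O(e^{-\lambda s^2/4})$. By~\eqref{eq:weight}, the $\xi$-integral is at most
\[
 Cn\,s^{3/2-(n-1)/2}s^{(2\alpha-1)(1-3\delta)}e^{-\lambda s^2/4}.
\]
Integration in $y$ contributes the factor $\|U_s\|_1^n\le(Cs^{1-\delta})^n$.
Since $n|\gamma_n|\le1$, the total is at most
\[
 Cs^{2+(2\alpha-1)(1-3\delta)}e^{-\lambda s^2/4}\sum_{n\ge3}(Cs^{1/2-\delta})^n .
\]
For small $s$ the sum is comparable to its first term. The resulting exponent
of $s$ is $2\alpha+5/2-6\alpha\delta=2\alpha+9/4$, which
proves~\eqref{eq:dyadic}.
\end{proof}

\section{Completion of the Proofs}
\label{sec:completion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first treat the quadratic interaction. Let $Y=U$ or $Y=u_j$, and let $Y_n$
be its coefficients in the orthonormal Hermite basis $(p_n)$ of $L^2(g_1)$. For
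$0<\tau<1$ we have $P_\tau p_n(x)=(1-\tau)^{n/2}p_n(x/\sqrt{1-\tau})$. Hence
$\cE_2[Y](\tau)=\frac12\sum_nY_n^2(1-\tau)^n$. Since $1-\tau=(1+t)^{-1}$,
uniqueness of the Laplace transform gives
\[
 h_2[Y](\lambda)=\frac{e^{-\lambda}}2\sum_{n\ge1}Y_n^2\frac{\lambda^{n-1}}{(n-1)!}.
\]
By Minkowski's inequality, $\sqrt{h_2[U]}\le\sum_j\sqrt{h_2[u_j]}$.

Put $h=h_2[U]+h_3[U]$ and $\mu_j=\lambda/\omega_j^2=\theta^{-j}\lambda$. By
definition,
\[
 \lambda^{\alpha+1}(\cB\cE_\ell[u_j])(\lambda)=\mu_j^{\alpha+1}\rho_{\ell,j}(\mu_j).
\]
Since $\sum_j\|u_j\|_1^{1/2}<\infty$,
Lemmas~\ref{lem:inversion}--\ref{lem:interaction} give, as $\lambda\to\infty$,
\begin{align*}
 \lambda^{\alpha+1}h(\lambda)
 &\le\Bigl(\sum_{j\ge j_0}|\mu_j^{\alpha+1}\rho_{2,j}(\mu_j)|^{1/2}+o(1)\Bigr)^2\\
 &\quad+\sum_{j\ge j_0}\mu_j^{\alpha+1}\rho_{3,j}(\mu_j)+o(1).
\end{align*}
Both $\mu^{\alpha+1}|\rho_{\ell,j}(\mu)|$ and $\mu^{\alpha+1}|\rho_\ell(\mu)|$
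are at most $C\min(\mu,1/\mu)$. Thus the indices with $\mu_j\notin[1/N,N]$
contribute $O(N^{-1/2})$ to each sum here and to each sum in $\Lambda$. For
fixed $N$, the other indices are bounded in number and tend to infinity with
$\lambda$. By Lemma~\ref{lem:single}, we may replace $\rho_{\ell,j}$ by
$\rho_\ell$ for these indices, with error $o(1)$. Letting $\lambda$ and then
$N$ tend to infinity yields
\begin{equation}
 \limsup_{\lambda\to\infty}\lambda^{\alpha+1}h(\lambda)\le\sup\Lambda<0 .
 \label{eq:tail}
\end{equation}

Apply Lemma~\ref{lem:window} to $F$, with $\kappa=1$. For $t>0$ and $m\ge1$,
\[
 (-1)^m\cH_F^{(m)}(t)=\int_0^\infty\lambda^{m-1}e^{-\lambda t}\nu(\lambda)\dd\lambda,
\]
where $\nu(\lambda)=(\frac12+B\lambda)e^{-\lambda}+\Xi^{-1}\lambda h(\lambda)$.
This function is continuous on $[0,\infty)$. By~\eqref{eq:tail}, there are
$c_1,C_1,\lambda_0>0$ with
\[
 \lambda^\alpha\nu(\lambda)\le-2c_1+C_1\mathbf 1_{\{\lambda\le\lambda_0\}}
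 \le-2c_1+C_1e^{(\lambda_0-\lambda)t}.
\]
For $m>\alpha$, integration gives
\[
 (-1)^m\cH_F^{(m)}(t)\le\frac{\Gamma(m-\alpha)}{t^{m-\alpha}}
 \bigl(-2c_1+C_1e^{\lambda_0t}2^{\alpha-m}\bigr).
\]
The last factor is at most $-c_1$ once $m\ge C(1+t)$, for a suitable $C$. By
scaling, $\cH_f(t)=\cH_F(1+2t)+\log\sqrt2$. This proves~\eqref{eq:main} after
adjusting the constants.

Finally,~\eqref{eq:window} gives
\[
 f(x)=\Xi^{-1}g_1(x)\bigl[1+P_{1/2}U(x/\sqrt2)\bigr].
\]
The number $\Xi-1$, the function $P_{1/2}U$, and its first two derivatives are
all bounded by a constant times $\|U\|_1$. Since $\|U\|_1\to0$ as
$j_0\to\infty$, we obtain~\eqref{eq:close}.
\end{proof}

The proof of optimality uses the usual low signal-to-noise representation of
the Gaussian channel; see, for example, \cite{GWSV,Zhang}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
After scaling and translation, $\kappa=1$ and $X\sim f$ has mean zero. All
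constants below are absolute. For $\beta\in\R$ and $0\le w\le1$, let $Y$ have
density proportional to $f(y)e^{\beta y-w^2y^2/2}$. By the Brascamp--Lieb
inequality \cite{BL}, a density whose logarithm has second derivative at most
$-1$ has variance at most one. This applies to $Y$ and to all its exponential
tilts. So $\E Y$ is $1$-Lipschitz in $\beta$, and
$\E e^{r(Y-\E Y)}\le e^{r^2/2}$ for real $r$. At $\beta=0$ we have
$|\E Y|\le\E|X|/\E e^{-X^2/2}\le2$. It follows that
\begin{equation}
 \E\exp\Bigl(\frac{Y^2}{8(1+\beta^2)}\Bigr)\le C .
 \label{eq:subgaussian}
\end{equation}

Let $t\ge1$, $w=t^{-1/2}$, and $M(x,w)=\E e^{wxX-w^2X^2/2}$. Then
$P_tf(x)=g_t(x)M(wx,w)$, and
\[
 \cH_f(t)=-\frac12\log(2\pi et)-\frac{\E X^2}{2t}+\int J(x,t)g_1(x)\dd x,
\]
where $J$ is the even part in $x$ of $M\log M$. With $R=1+x^2$, we claim that
for $m\ge1$,
\begin{equation}
 |\partial_t^mJ(x,t)|\le C\,m!\,t^{-m-1}R\,e^{CRm/t}.
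 \label{eq:J}
\end{equation}

By~\eqref{eq:subgaussian} for $X$, we have $|M-1|\le1/2$ for complex $w$ with
$|w|^2R$ small. Also $J$ is even in $w$, because $M(-x,w)=M(x,-w)$. So there is
$C_0$ such that $J$ is uniformly bounded and holomorphic in $|t|\ge C_0R$,
including at infinity. For real $t\ge2C_0R$, Cauchy's formula on the circle of
radius $C_0R$ bounds the derivative by $C\,m!\,R\,(t-C_0R)^{-m-1}$. This
implies~\eqref{eq:J}.

Now let $1\le t<2C_0R$ and $\beta=wx$, so that $1+\beta^2\le Cw^2R$. For
complex $w'$ with $|w'-w|\le c/(wR)$,
\[
 \frac{M(x,w')}{M(x,w)}=\E\exp\Bigl((w'-w)xY-\frac{w'^2-w^2}2Y^2\Bigr).
\]
The exponent has modulus at most $Cc\,(1+Y^2/(1+\beta^2))$. For small $c$, the
ratio is thus within $1/2$ of one, by~\eqref{eq:subgaussian}. The same holds at
$-x$. Since $0<M(\pm x,w)\le e^{x^2/(2t)}$, the function $J(x,\cdot)$ is
holomorphic and bounded by $Ce^{R/t}$ on a disk of radius $c't^2/R$ about $t$.
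Cauchy's estimate bounds the derivative by $C\,m!\,t^{-m}(CR/t)^me^{R/t}$, and
\eqref{eq:J} follows again.

For $m\le ct$ with $c$ small, the bound~\eqref{eq:J} is integrable against
$g_1$ and justifies differentiation under the integral. We obtain
\[
 (-1)^m\cH_f^{(m)}(t)=\frac{(m-1)!}{2t^m}\Bigl(1+O\Bigl(\frac mt\Bigr)\Bigr),
\]
which is positive after decreasing $c$.
\end{proof}

\begin{corollary}[Every dimension]
\label{cor:dim}
Let $f$ and $C$ be as in Theorem~\ref{thm:main}, let $d\ge1$, and define the
entropy profile on $\R^d$ using convolution with $g_t^{\otimes d}$. The
strongly log-concave density $f^{\otimes d}$ satisfies
$(-1)^m\cH_{f^{\otimes d}}^{(m)}(t)<0$ for all $t\ge0$ and $m\ge C(1+t)$. The
strongly log-concave density $f_*^{\otimes d}$ violates~\eqref{eq:gcmc} at each
order $m\ge17$, at some positive time depending on $m$.
\end{corollary}

\begin{proof}
The heat flow preserves product structure, so $\cH_{f^{\otimes d}}=d\,\cH_f$,
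and likewise for $f_*$. The Hessian of the logarithm of each product is
diagonal and inherits the one-dimensional upper bound. Theorems~\ref{thm:main}
and~\ref{thm:17} give the result.
\end{proof}

\end{document}
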